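# Smooth versions of subexponential tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function (d.f.) on $[0,\infty)$ with a subexponential density is subexponential. We prove the converse up to tail equivalence: every subexponential d.f. is tail equivalent to one whose density is infinitely differentiable and subexponential.

The same question is settled at every finite order. Given a derivative of the convolution tail and a number of terms in its moment expansion, we characterize the d.f. which have a tail equivalent version obeying that expansion, with a long-tailed last term. In particular, the second order expansion of Omey and Willekens can be attained exactly for Klüppelberg's class $\mathcal S^*$. Willekens' differentiated convolution condition can be attained exactly for the subexponential tails which are asymptotic to a convex function.

**Keywords and Phrases:** subexponential distributions, subexponential densities, tail equivalence, smooth variation, asymptotic expansions.

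## 1. Introduction

The d.f. in this paper live on $[0,\infty)$ and have unbounded support. We write $\bar F=1-F$ for the tail of $F$, $\mu_i(F)$ for its $i$-th moment and $F^{*m}$ for its $m$-th convolution power, $F^{*0}$ being the unit mass at $0$. Convolution of densities is denoted by $\times$. Limits are taken as $x\to\infty$ unless stated otherwise.

Two d.f. $F$ and $G$ are *tail equivalent* if $\bar F\sim\bar G$. The class $\mathcal L$ consists of the measurable, eventually positive functions $u$ with $u(x+y)\sim u(x)$ for every real $y$.

**Definition 1.1.** $F$ is subexponential ($F\in\mathcal S$) iff $\overline{F^{*2}}\sim2\bar F$. It belongs to $\mathcal S^*$ iff $\mu_1(F)<\infty$ and
$$\int_0^x\bar F(x-y)\bar F(y)\,dy\sim2\mu_1(F)\bar F(x).$$

**Definition 1.2.** A probability density $f$ is subexponential ($f\in\mathcal{SD}$) iff $f\in\mathcal L$ and $f^{\times2}\sim2f$.

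The classes $\mathcal S$ and $\mathcal{SD}$ go back to Chistyakov [5] and Chover, Ney and Wainger [6], and $\mathcal S^*$ to Klüppelberg [10]. See [9] for the general theory.

Finer results on convolutions need more than $F\in\mathcal S$. To estimate $\overline{F^{*m}}/\bar F$ from a sample, Willekens [16] used three stronger convolution conditions. For consistency he assumed $f\in\mathcal{SD}$. For his limit law he assumed
$$(f^{\times2})'(x)\sim2f'(x).\tag{1.1}$$
To centre the estimator at $m$ he assumed the second order relation of Omey and Willekens [13],
$$\overline{F^{*2}}(x)-2\bar F(x)\sim2\mu_1(F)f(x).\tag{1.2}$$
He also observed that every member of $\mathcal S$ is tail equivalent to an infinitely differentiable one. This suggests the question whether the convolution conditions themselves can be arranged within a given tail equivalence class.

Smoothness alone does not produce them. Let $\beta\ge0$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$. Put $x_n=4^n$ and
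$$f(x)=c(1+x)^{-2}\exp\Big\{-\sum_{n\ge1}x_n^{1/4}\beta\big((x-x_n)/\sqrt{x_n}\big)\Big\}.$$
Then $f\in\mathcal L$ and $\bar F(x)\sim c/x$. But $f(x_n)\le c\exp(-x_n^{1/4})$, while $f^{\times2}(x_n)$ is at least of order $x_n^{-3}$.

Positive answers are known in special cases. For a regularly varying tail of negative index, the smooth variation theorem [4, Theorem 1.8.2] supplies an equivalent tail with regularly varying derivatives. If $F$ is already locally subexponential, averaging over an interval gives a subexponential density; see [1], [15] and [12, Remark 2.2]. Expansions of convolution tails have been obtained under local or smoothness assumptions on the given d.f., at second order in [12], [13], [14] and at higher orders in [2], [3]. We know of no earlier result which starts from an arbitrary subexponential tail.

We show that the tail equivalence class of $F$ contains

* a d.f. with density in $\mathcal{SD}$ iff $F\in\mathcal S$;
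* a d.f. satisfying (1.1) iff $F\in\mathcal S$ and $\bar F$ is asymptotic to a convex function;
* a d.f. with finite mean and density in $\mathcal{SD}$ satisfying (1.2) iff $F\in\mathcal S^*$.

These are the first three cases of Theorem 4.1, which covers derivatives and expansions of every finite order. As in the smooth variation theorem, the new tail can be placed eventually above or eventually below the old one.

The idea is to add to the density a large multiple of the unwanted part of its convolution square. This enlarges the convolution square again, so we are led to a nonlinear equation. The assumption on the tail ensures that the equation has a solution and that the added mass has a negligible tail.

Section 2 defines the classes involved. Section 3 solves the equation in a general form, and Section 4 contains the main theorem. Section 5 gives consequences, including converses up to tail equivalence to theorems of Embrechts and Goldie and of Klüppelberg.

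## 2. Definition of the classes

Throughout, $X$ and $X'$ are independent with d.f. $F$, the letter $C$ denotes constants, and $0^0=1$. For a measure $\lambda$ and an integer $r\ge1$ put
$$I^r\lambda(x)=\frac1{(r-1)!}\int_{(x,\infty)}(t-x)^{r-1}\lambda(dt).$$
A function is identified with the measure having it as density, and $I^0$ is the identity. Then $I^jI^k=I^{j+k}$ and $k!\,I^k\bar F(x)=E[(X-x)^k;X>x]$.

We write $D=-d/dx$ and, for a d.f. $G$, $g_k=D^k\bar G$. Thus $g_0=\bar G$ and $g_1=g$ is the density. Derivatives need only exist for large $x$, and the highest one may be taken in the sense of absolute continuity.

If $U(x)\to0$ and $D^kU$ is eventually positive, then for large $x$
$$D^jU(x)=I^{k-j}D^kU(x),\qquad0\le j\le k.\tag{2.1}$$
Indeed, the derivatives of order less than $k$ are eventually monotone, and their limits must vanish since $U\to0$.

**Definition 2.1.** Let $r\ge1$ and $0\le s\le r$ be integers. Then $G\in\mathcal S_{r,s}$ iff $\mu_s(G)<\infty$, $g_r\in\mathcal L$ and
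$$D^{r-s}\overline{G^{*2}}(x)=2\sum_{i=0}^s\frac{\mu_i(G)}{i!}\,g_{r-s+i}(x)+o(g_r(x)).\tag{2.2}$$

For $(r,s)=(1,0)$, relation (2.2) is $g^{\times2}\sim2g$. For $(2,0)$ it is (1.1), and for $(1,1)$ it is (1.2). For $r=s$ it is an expansion of the tail of the type studied in [2], [3].

The next two notions require no smoothness of $F$.

**Definition 2.2.**

(a) $\bar F$ is *asymptotically $r$-monotone* iff $\bar F\sim I^r\nu$ for some nonnegative measure $\nu$.

(b) For an integer $s\ge0$, $F\in\mathcal S^*_s$ iff $\mu_s(F)<\infty$ and
$$\Delta_s(x):=E\big[(X+X'-x)^s;\ \max(X,X')\le x<X+X'\big]=o(\bar F(x)).$$

The functions $I^r\nu$ are multiply monotone in the sense of Williamson [17]. Condition (a) always holds for $r=1$. For $r=2$ it says that $\bar F$ is asymptotic to a convex function.

Since $\Delta_0=\overline{F^{*2}}-2\bar F+\bar F^2$ and
$$\Delta_1(x)=\int_0^x\big(\bar F(x-y)-\bar F(x)\big)\big(\bar F(y)-\bar F(x)\big)\,dy,$$
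we have $\mathcal S^*_0=\mathcal S$ and $\mathcal S^*_1=\mathcal S^*$.

We need a form of (b) which is monotone in the tail. Let $\sigma_0$ be the unit mass at $0$, and let $\sigma_s(d\tau)=\tau^{s-1}d\tau/(s-1)!$ for $s\ge1$. With $\hat y=\min(y,x/2)$, define
$$K_{s,x}(y)=\int_{[0,y]}\bar F(x-\hat y+\tau)\,\sigma_s(d\tau),\qquad y\ge0.$$
This function is nondecreasing in $y$.

Suppose that a measure $\Gamma$ satisfies $\Gamma(z,\infty)\le C\bar F(z)$ for all $z\ge0$. Integration over level sets gives, for every $A\ge 0$ and every nondecreasing $\chi\ge0$,
$$\int_{(A,\infty)}\chi\,d\Gamma\le C\,E[\chi(X);X>A].\tag{2.3}$$

**Lemma 2.3.** *$F\in\mathcal S^*_s$ iff $\mu_s(F)<\infty$, $\bar F\in\mathcal L$ and*
$$\lim_{A\to\infty}\limsup_{x\to\infty}\frac{E[K_{s,x}(X);X>A]}{\bar F(x)}=0.\tag{2.4}$$
*The class $\mathcal S^*_s$ is closed under tail equivalence, and $\mathcal S^*_s\subset\mathcal S^*_q$ for $0\le q\le s$.*

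**Proof.** Assume $\mu_s(F)<\infty$ and put
$$N_x(y)=E[(X'+\hat y-x)^s;\ x-\hat y<X'\le x].$$
By Fubini's theorem, $s!K_{s,x}(y)=E[\min(X'+\hat y-x,\,y)^s;X'>x-\hat y]$. Hence
$$N_x(y)\le s!K_{s,x}(y)\le N_x(y)+y^s\bar F(x).\tag{2.5}$$
Furthermore,
$$2^{-s-1}\Delta_s(x)\le EN_x(X)\le\Delta_s(x)+\bar F(x)E[X^s;X>x/2].$$
For the upper bound, separate $X\le x$ from $X>x$. For the lower bound, use symmetry and note that $0<X+X'-x\le2(X'+\hat X-x)$ on $\{X\le X'\le x<X+X'\}$. Thus $F\in\mathcal S_s^*$ iff $EN_x(X)=o(\bar F(x))$.

If this holds, (2.5) gives (2.4). Also $\bar F\in\mathcal L$, because for $b>0$ and $x\ge2b+2$,
$$\bar F(b+1)\big(\bar F(x-b)-\bar F(x)\big)\le EN_x(X).$$
Conversely, $E[N_x(X);X\le A]\le A^s(\bar F(x-A)-\bar F(x))$. So $\bar F\in\mathcal L$, (2.4) and (2.5) imply $EN_x(X)=o(\bar F(x))$.

Closure under tail equivalence follows from this criterion and (2.3). Finally, $z^q\le(z+1)^s$ for $z\ge0$, so that
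$$\Delta_q(x)\le\Delta_s(x-1)+2P(x-1<X\le x)\,E(X+1)^s.$$
The right side is $o(\bar F(x))$ for $F\in\mathcal S_s^*$. $\square$

## 3. Construction of the density

In this section $\bar F\in\mathcal L$ is asymptotically $r$-monotone. After restricting $\nu$ to a half-line, we may assume that $\nu$ lives on $[1,\infty)$ and that $V:=I^r\nu$ is finite on $[0,\infty)$. Then $V$ is positive and nonincreasing, $V\sim\bar F$, and $V\le C\bar F$ on $[0,\infty)$.

We first choose a scale on which $V$ varies little. Take a nondecreasing $b(x)\to\infty$ with $V(x+b(x))\sim V(x)$. Next take a $C^\infty$ function $\rho$ on $\mathbb R$, equal to $1$ on $(-\infty,0]$, such that
$$0\le\rho'(w)\le\frac1{1+w}\quad(w\ge0),\qquad\rho(w)\to\infty,\qquad\rho(w+1)\le b(w)\quad\text{for large }w.$$
It suffices to let $\rho$ rise by one unit at a time over long, widely separated intervals. Put
$$\psi(w)=\int_0^w\rho(z)\,dz,\qquad\phi=\psi^{-1},\qquad a(x)=1/\phi'(x)=\rho(\phi(x)).$$
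The function $\phi$ is concave with $\phi(0)=0$, and $a$ is nondecreasing and unbounded. For $x\ge0$ we have $\phi(x)\le x$ and $\phi(2x)\le2\phi(x)$, so the bound on $\rho'$ gives
$$a(x)\le1+\log(1+x),\qquad a(2x)\le2a(x).\tag{3.1}$$

For large $w$ we have $\psi(w+1)-\psi(w)\le b(w)\le b(\psi(w))$. Therefore $W=V\circ\psi$ belongs to $\mathcal L$. Since $W$ is positive and nonincreasing, it follows that
$$W((w-v)^+)\le Ce^{|v|/2}W(w),\qquad w\ge0,\ v\in\mathbb R.\tag{3.2}$$

Call a function $u:[0,\infty)\to(0,\infty)$ *flat* if
$$u(x')\le e^{2|\phi(x')-\phi(x)|}u(x)\qquad\text{for all }x,x'\ge0.$$
Flat functions belong to $\mathcal L$, because $\phi'\to0$.

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $\exp(-\sqrt{1+v^2})$. A measure $\lambda$ on $[1,\infty)$ with $I^r\lambda(0)<\infty$ is finite, and for such a measure we define
$$M\lambda(x)=\phi'(x)\int\kappa(\phi(x)-\phi(t))\,\lambda(dt).$$

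**Lemma 3.1.**

(i) *If $\lambda\ne0$, then $M\lambda$ is flat and infinitely differentiable.*

(ii) *There is a constant $C_0$ such that $I^r\lambda\le V$ on $[0,\infty)$ implies $I^rM\lambda\le C_0V$ on $[0,\infty)$.*

(iii) *If $\eta$ is measurable, $0\le\eta\le V$ and $\eta=o(V)$, then there is $\tilde\eta=o(V)$ such that $I^r\lambda\le\eta$ on $[0,\infty)$ implies $I^rM\lambda\le\tilde\eta$ on $[0,\infty)$.*

(iv) *If $I^r\lambda\sim V$, then $I^rM\lambda\sim V$.*

**Proof.** All derivatives of $\kappa$ are bounded, $|\kappa'|\le\kappa$ and $|\phi''/\phi'|\le\phi'$. Thus $M\lambda$ is smooth and $|(\log M\lambda)'|\le2\phi'$. This proves (i).

The function $M\lambda$ is the density of the image of $\lambda(dt)\kappa(v)dv$ under $(t,v)\mapsto\psi(\phi(t)+v)$. Fix $x\ge0$, and put $w=\phi(x)$ and $x_v=\psi(w-v)$. Then $\psi(\phi(t)+v)>x$ iff $t>x_v$, and in that case
$$\psi(\phi(t)+v)-x=\int_{w-v}^{\phi(t)}\rho(z+v)\,dz,\qquad t-x_v=\int_{w-v}^{\phi(t)}\rho(z)\,dz.$$
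Since $0\le\rho'\le1$, the ratio of these numbers lies between $1/\theta$ and $\theta$, where $\theta=1+|v|/\rho(w-|v|)$. Consequently
$$\int\kappa(v)\theta^{1-r}I^r\lambda(x_v)\,dv\le I^rM\lambda(x)\le\int\kappa(v)\theta^{r-1}I^r\lambda(x_v)\,dv.\tag{3.3}$$

We have $\theta\le1+|v|$ and $x_v\ge-|v|$, and $\lambda$ lives on $[1,\infty)$. So if $I^r\lambda\le\eta$ on $[0,\infty)$, both integrands in (3.3) are at most
$$\kappa(v)(1+|v|)^{2r}\eta(x_v^+).\tag{3.4}$$
If $\eta\le CV$, then by (3.2) the quotient of (3.4) and $V(x)$ has an integrable majorant independent of $x$. This proves (ii).

For fixed $v$ we have $\theta\to1$, $x_v\to\infty$ and $V(x_v)/V(x)\to1$. Dominated convergence now gives (iii), with $\tilde\eta(x)$ the integral of (3.4). Applied to (3.3), it gives (iv). $\square$

Let $\mathcal C$ be the set of flat functions $u$ with $I^ru\le3C_0V$ on $[0,\infty)$. The next theorem turns an error which is small after integration into one which is locally small.

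**Theorem 3.2.** *Let $T$ map $\mathcal C$ into the nonnegative measurable functions on $[0,\infty)$. Suppose that*

(a) *$T$ preserves order and commutes with increasing pointwise limits in $\mathcal C$;*

(b) *$\sup_{u\in\mathcal C}I^r(Tu)(x)=o(\bar F(x))$.*

*Then there is an infinitely differentiable $u\in\mathcal C$ such that $I^ru\sim\bar F$ and*
$$\inf_{0\le d\le a(x)}Tu(x+d)=o(u(x)).\tag{3.5}$$
*One may also require either that $I^ru\ge\bar F$ eventually, or that $I^ru\le\bar F$ eventually.*

**Proof.** Denote the supremum in (b) by $\eta$; it is nonincreasing. Choose $1\le A_n\uparrow\infty$ such that $\eta\le2^{1-r-n}V$ on $[A_n/2,\infty)$, and put
$$\omega=\sum_{n\ge1}1_{(A_n,\infty)}.$$
If $0\le x<A_n/2$ and $t>A_n$, then $t-x\le2(t-A_n/2)$. Hence for all $x\ge0$ and $u\in\mathcal C$,
$$I^r\big(1_{(A_n,\infty)}Tu\big)(x)\le2^{r-1}\eta(\max(x,A_n/2))\le2^{-n}V(x).$$
It follows that
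$$I^r(\omega Tu)\le\eta_1:=\sum_{n\ge1}\min(2^{-n}V,\eta),\qquad\eta_1\le V,\qquad\eta_1=o(V).\tag{3.6}$$
By Lemma 3.1, $I^rM(\omega Tu)\le\tilde\eta_1$ for every $u\in\mathcal C$, and
$$\eta_2:=\tilde\eta_1+|I^rM\nu-\bar F|=o(V).$$

To obtain the one-sided bounds we perturb $\nu$. Choose $z_n\uparrow\infty$ with $\eta_2\le2^{-n-2}I^rM\nu$ on $[z_n,\infty)$. Then choose $B_n$ so large that
$$I^rM(1_{(B_n,\infty)}\nu)(0)\le\tfrac12I^rM\nu(z_{n+1}).$$
The function $\delta=\sum_{n\ge1}2^{-n-1}1_{[0,B_n]}$ is at most $1/2$ and decreases to $0$. On $[z_n,z_{n+1}]$,
$$I^rM(\delta\nu)\ge2^{-n-2}I^rM\nu\ge\eta_2.\tag{3.7}$$

Fix a sign, put $\nu'=(1\pm\delta)\nu$, and define
$$\Phi u=M(\nu'+\omega Tu).$$
By (3.6), $I^r(\nu'+\omega Tu)$ is at most $3V$ and is asymptotic to $V$. By Lemma 3.1, $\Phi$ maps $\mathcal C$ into itself, $\Phi u$ is smooth, and $I^r\Phi u\sim\bar F$.

The iterates $\Phi^n(M\nu')$ increase by (a). Their limit $u$ satisfies $I^ru\le3C_0V$, so it is finite almost everywhere. The flatness inequality passes to the limit, so $u$ is finite everywhere and $u\in\mathcal C$. By (a) and monotone convergence, $u=\Phi u$. In particular, $u$ is smooth and $I^ru\sim\bar F$.

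Concavity gives $\phi(x+a(x))-\phi(x)\le1$, and therefore
$$u(x)\ge\frac{\kappa(1)}{a(x)}\int_x^{x+a(x)}\omega(t)Tu(t)\,dt\ge\kappa(1)\,\omega(x)\inf_{0\le d\le a(x)}Tu(x+d).$$
As $\omega\to\infty$, this proves (3.5).

Finally, apply (3.7) for large $x$. The plus sign gives $I^ru\ge I^rM\nu+\eta_2\ge\bar F$. The minus sign gives $I^ru\le I^rM\nu-\eta_2+\tilde\eta_1\le\bar F$. $\square$

## 4. Tail equivalence and the classes $\mathcal S_{r,s}$

**Theorem 4.1.** *Let $r\ge1$ and $0\le s\le r$ be integers. For a d.f. $F$ the following are equivalent.*

(i) *$F$ is tail equivalent to a member of $\mathcal S_{r,s}$.*

(ii) *$F\in\mathcal S^*_s$ and $\bar F$ is asymptotically $r$-monotone.*

(iii) *$F$ is tail equivalent to a d.f. $G$ whose density is infinitely differentiable on $\mathbb R$ and positive on $(0,\infty)$, such that $\mu_s(G)<\infty$, $g_r\in\mathcal L$ and, for each $m\ge1$ and $0\le q\le s$,*
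$$D^{r-q}\overline{G^{*m}}(x)=m\sum_{i=0}^q\frac{\mu_i(G^{*(m-1)})}{i!}\,g_{r-q+i}(x)+o(g_r(x)).\tag{4.1}$$

*In* (iii) *one may also require either that $\bar G\ge\bar F$ eventually, or that $\bar G\le\bar F$ eventually.*

Integrating (4.1) with $q=0$ shows that the density in (iii) always belongs to $\mathcal{SD}$.

**Proof.** Clearly (iii) implies (i).

Assume (i), with $G\in\mathcal S_{r,s}$. By (2.1), $\bar G=I^rg_r$ eventually, so $\bar F$ is asymptotically $r$-monotone. The right side of (2.2) is eventually positive. Applying $I^r$ to (2.2) and using (2.1), we obtain
$$I^s\overline{G^{*2}}=2\sum_{i=0}^s\frac{\mu_i(G)}{i!}I^{s-i}\bar G+o(\bar G).$$
Let $Y,Y'$ be independent with d.f. $G$, and put $Z=(Y+Y'-x)^s$. By the binomial theorem, the last relation reads
$$E[Z;Y+Y'>x]=2E[Z;Y>x]+o(\bar G(x)).$$
Moreover,
$$E[Z;Y>x,\,Y'>x]\le2^{s+1}\bar G(x)E[Y^s;Y>x]=o(\bar G(x)).$$
Inclusion and exclusion now give $G\in\mathcal S^*_s$. Lemma 2.3 gives $F\in\mathcal S^*_s$, which proves (ii).

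Now assume (ii). By Lemma 2.3, $\bar F\in\mathcal L$, so Section 3 applies. For $u\in\mathcal C$ and $0\le k\le r$ put $u_k=I^{r-k}u$. For $0\le q\le s$ define
$$\begin{aligned}
J_q(x,y)&=\int_{[0,y]}u(x-y+\tau)\,\sigma_q(d\tau),\\
P_q(x)&=\sum_{k+l=r-q}u_k(x/2)\,u_l(x/2),\\
Q_q(x)&=\sum_{0\le i<q}u_{r-q+i}(x)\int_{x/2}^\infty y^iu_1(y)\,dy,\\
R_q(x)&=\int_{a(x)<y\le x/2}J_q(x,y)\,u_1(y)\,dy.
\end{aligned}$$
The last three will be the error terms in (4.1). We put
$$Tu=\sum_{q=0}^s(P_q+Q_q+R_q).$$
Two lemmas complete the proof.

**Lemma 4.2.** *Under* (ii), *the operator $T$ satisfies the conditions of Theorem 3.2.*

**Proof.** Condition (a) follows from monotone convergence. We verify (b), with constants independent of $u\in\mathcal C$. Since $u_0\le C\bar F$, inequality (2.3) applies to the measure $u_1(y)dy$. By Lemma 2.3, $F\in\mathcal S^*_q$ for each $q\le s$.

*The term $P_q$.* If $k\ge1$ and $k+l\le r$, then $u_l$ is nonincreasing, so $I^1(u_ku_l)\le u_{k-1}u_l$. Repeating this in either index gives $I^{k+l}(u_ku_l)\le u_0^2$. Hence
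$$I^rP_q(x)\le C\,I^q(\bar F^2)(x/2)\le C\,E\big[(\min(X,X')-x/2)^q;\ \min(X,X')>x/2\big].$$
Separating $\max(X,X')\le x$ from its complement, we bound the expectation by
$$\Delta_q(x)+2\bar F(x)E[X^q;X>x/2]=o(\bar F(x)).$$

*The term $Q_q$.* Let $k=r-q+i$ with $i<q$. For $y>x/2$,
$$\int_x^{2y}\frac{(t-x)^{r-1}}{(r-1)!}u_k(t)\,dt\le(2y)^{r-k}u_0(x).$$
This follows from $I^ku_k=u_0$ if $k\ge1$, and from monotonicity of $u_0$ if $k=0$. Since $r-k=q-i$, Fubini's theorem and (2.3) yield
$$I^rQ_q(x)\le C\bar F(x)E[X^q;X>x/2]=o(\bar F(x)).$$

*The term $R_q$.* As $a$ is nondecreasing,
$$I^rR_q(x)\le\int_{a(x)}^\infty u_1(y)\int_{[0,y]}\bigg(\int_{\max(x,2y)}^\infty\frac{(t-x)^{r-1}}{(r-1)!}u(t-y+\tau)\,dt\bigg)\sigma_q(d\tau)\,dy.$$
If $y\le x/2$, the innermost integral equals $u_0(x-y+\tau)$. If $y>x/2$, then $t-x\le2(t-y-x/2)$ for $t\ge2y$, so the integral is at most $2^{r-1}u_0(x/2+\tau)$. In both cases it is at most $C\bar F(x-\hat y+\tau)$. By (2.3) and (2.4),
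$$I^rR_q(x)\le C\,E[K_{q,x}(X);X>a(x)]=o(\bar F(x)).\qquad\square$$

Let $u$ be the function provided by Theorem 3.2. Since $u_1$ is smooth and positive and $u_0\to0$, we can choose a d.f. $G$ whose density is smooth on $\mathbb R$, positive on $(0,\infty)$, and eventually equal to $u_1$. Then $g_k=u_k$ eventually for $0\le k\le r$. Thus $\bar G\sim\bar F$, $\mu_s(G)<\infty$, $g_r\in\mathcal L$, and the chosen one-sided bound holds.

**Lemma 4.3.** *This d.f. $G$ satisfies* (4.1).

**Proof.** Flatness gives $u(t+d)\ge e^{-2d/a(z)}u(t)$ for $t\ge z\ge0$ and $d\ge0$. Integrating, we obtain
$$u_k(z+d)\ge e^{-2d/a(z)}u_k(z),\qquad0\le k\le r.\tag{4.2}$$
Let $x$ be large and $0\le d\le a(x)$. By (3.1), the factor in (4.2) is at least $e^{-4}$ for $z\ge x/2$, and $a(x+d)\le2a(x)$. Therefore
$$P_q(x+d)\ge e^{-8}P_q(x),\qquad Q_q(x+d)\ge e^{-8}Q_q(x),$$
$$R_q(x+d)\ge e^{-4}\int_{2a(x)}^{x/2}J_q(x,y)u_1(y)\,dy.$$
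Now (3.5) gives the pointwise estimate
$$P_q(x)+Q_q(x)+\int_{2a(x)}^{x/2}J_q(x,y)u_1(y)\,dy=o(u(x)).\tag{4.3}$$
Flatness also gives, for large $x$,
$$\frac{J_q(x,y)}{u(x)}\le e^8\frac{y^q}{q!}\quad(0\le y\le2a(x)),\qquad\frac{J_q(x,y)}{u(x)}\to\frac{y^q}{q!}\quad(y\text{ fixed}).\tag{4.4}$$

The rest is the usual combination of a splitting at $x/2$ with Taylor's formula, as in [2], [3], [13]. We use induction on $m$, simultaneously for all $q\le s$. The case $m=1$ is trivial.

Assume (4.1) for $m$, and put $H=G^{*m}$ and $h_k=D^k\bar H$. The case $q=0$ and (2.1) show that
$$h_k\sim mg_k,\qquad0\le k\le r.\tag{4.5}$$
Fix $q\le s$ and put $j=r-q$. Apply $D^j$ to the identity
$$\overline{G*H}(x)=\int_0^{x/2}\bar G(x-y)\,dH(y)+\int_0^{x/2}\bar H(x-y)\,dG(y)+\bar G(x/2)\bar H(x/2).$$
Every term outside the integrals is a constant multiple of $g_k(x/2)h_l(x/2)$ with $k+l=j$. By (4.5) these terms are $O(P_q(x))$. Hence (4.3) gives
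$$D^j\overline{G*H}(x)=\int_0^{x/2}g_j(x-y)\,dH(y)+\int_0^{x/2}h_j(x-y)\,dG(y)+o(u(x)).\tag{4.6}$$

For large $x$ and $0\le y\le x/2$, Taylor's formula reads
$$g_j(x-y)=\sum_{0\le i<q}\frac{y^i}{i!}g_{j+i}(x)+J_q(x,y).$$
Integrate this over $[0,x/2]$ with respect to $H$. By (4.5), replacing the truncated moments by full moments causes an error $O(Q_q(x))$. The integral of $J_q$ over $(2a(x),x/2]$ is $o(u(x))$ by (4.3) and (4.5). Its integral over $[0,2a(x)]$ is asymptotic to $u(x)\mu_q(H)/q!$, by (4.4) and dominated convergence. Thus
$$\int_0^{x/2}g_j(x-y)\,dH(y)=\sum_{i=0}^q\frac{\mu_i(H)}{i!}g_{j+i}(x)+o(u(x)).\tag{4.7}$$

By (4.5), the Taylor remainder of $h_j(x-y)$ is $(m+o(1))J_q(x,y)$, uniformly for $y\le x/2$. The same argument therefore gives
$$\int_0^{x/2}h_j(x-y)\,dG(y)=\sum_{i=0}^q\frac{\mu_i(G)}{i!}h_{j+i}(x)+o(u(x)).$$
Expand $h_{j+i}$ by the induction hypothesis, with $q-i$ in place of $q$. Since
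$$\sum_{i+l=n}\frac{\mu_i(G)}{i!}\,\frac{\mu_l(G^{*(m-1)})}{l!}=\frac{\mu_n(H)}{n!},$$
the second integral in (4.6) equals $m$ times the sum in (4.7), up to $o(u(x))$. Adding the two integrals gives (4.1) for $m+1$. This proves the lemma and Theorem 4.1. $\square$

## 5. Comments and further consequences

**1.** The three statements of the introduction follow from Theorem 4.1.

**Corollary 5.1.** *A d.f. $F$ is tail equivalent to*

(a) *a d.f. with density in $\mathcal{SD}$ iff $F\in\mathcal S$;*

(b) *a d.f. satisfying* (1.1) *iff $F\in\mathcal S$ and $\bar F$ is asymptotic to a convex function;*

(c) *a d.f. with finite mean and density in $\mathcal{SD}$ satisfying* (1.2) *iff $F\in\mathcal S^*$.*

*In each case the density can be chosen infinitely differentiable.*

**Proof.** Take $(r,s)=(1,0)$, $(2,0)$ and $(1,1)$. Only necessity in (b) needs a comment, since (1.1) does not require $g_2\in\mathcal L$.

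Suppose that $G$ satisfies (1.1). Then $g'$ is eventually nonzero, so it has constant sign by Darboux's theorem. The sign is negative because $g$ is integrable. Hence $\bar G$ is eventually convex, and both $g$ and $g^{\times2}$ eventually decrease to $0$. Two applications of l'Hôpital's rule give $G\in\mathcal S$. $\square$

The classes of locally subexponential d.f. of [1] lie between the d.f. with density in $\mathcal{SD}$ and $\mathcal S$. By (a), they all have the same tail equivalence classes as $\mathcal S$.

**2.** For $\gamma>0$, the class $\mathcal S(\gamma)$ consists of the d.f. $H$ such that $\hat H:=\int e^{\gamma x}dH(x)<\infty$, $\bar H(x-y)\sim e^{\gamma y}\bar H(x)$ for all $y$, and $\overline{H^{*2}}\sim2\hat H\,\bar H$. Embrechts and Goldie [8] showed that the transform $e^{\gamma x}dH(x)/\hat H$ of such a d.f. is subexponential, but that not every subexponential d.f. arises in this way. Up to tail equivalence, every one does. The link between $\mathcal{SD}$ and $\mathcal S(\gamma)$ used below is classical; see [11].

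**Corollary 5.2.** *For each $\gamma>0$, every $F\in\mathcal S$ is tail equivalent to the transform of a member of $\mathcal S(\gamma)$.*

**Proof.** Take $g\in\mathcal{SD}$ from Corollary 5.1(a), and let $H$ have density $h(x)=ce^{-\gamma x}g(x)$. Then $\hat H=c$ and the transform of $H$ is $G$. Also $h(x-y)\sim e^{\gamma y}h(x)$ and $h^{\times2}\sim2ch$. Integrating these relations gives $H\in\mathcal S(\gamma)$. $\square$

**3.** In risk and queueing theory one usually assumes that the d.f. $F_I$ with density $\bar F/\mu_1(F)$ is subexponential. Klüppelberg [10] proved that $F\in\mathcal S^*$ is sufficient for this. Her class already produces every such integrated tail.

**Corollary 5.3.** *If $\mu_1(F)<\infty$ and $F_I\in\mathcal S$, there is $H\in\mathcal S^*$ with*
$$\int_x^\infty\bar H(y)\,dy\sim\int_x^\infty\bar F(y)\,dy.$$

**Proof.** The tail of $F_I$ is convex. Theorem 4.1 with $(r,s)=(2,0)$ gives a d.f. tail equivalent to $F_I$ whose density $g\in\mathcal{SD}$ is eventually decreasing. Choose $H$ with $\bar H=\mu_1(F)g$ eventually. From $g\in\mathcal{SD}$ we have
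$$\lim_{A\to\infty}\limsup_{x\to\infty}\frac1{g(x)}\int_A^{x-A}g(x-y)g(y)\,dy=0.$$
The same relation holds with $\bar H$ in place of $g$. Together with $\bar H\in\mathcal L$, it gives $H\in\mathcal S^*$. $\square$

**4.** Membership of $\mathcal S^*_s$ is often easy to check. Suppose that $\bar F\in\mathcal L$ and $\bar F(x-y)\le\chi(y)\bar F(x)$ for $0\le y\le x/2$, where $\chi$ is nondecreasing and $E[X^s\chi(X)]<\infty$. Then $K_{s,x}(y)\le y^s\chi(y)\bar F(x)$, so Lemma 2.3 gives $F\in\mathcal S^*_s$.

With $\chi$ constant, this covers every long-tailed d.f. of dominated variation with finite $s$-th moment. With $\chi(y)=\exp(\alpha y^\alpha)$, it covers the tails $\exp(-x^\alpha)$, $0<\alpha<1$, for every $s$.

**5.** The extra conditions in Corollary 5.1(b) and (c) are real restrictions.

For (b), let $\bar F=2^{-n}$ on $[2^n+n,2^{n+1}]$, with $\log\bar F$ linear between these intervals. Then $F\in\mathcal S$ by the preceding comment. For large $n$, the values of $\bar F$ at $2^n-n$, $2^n$ and $2^n+n$ are in the ratio $2:2:1$. So $\bar F$ is not asymptotic to a convex function, and no tail equivalent d.f. satisfies (1.1).

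For (c), Denisov, Foss and Korshunov [7] constructed $F\in\mathcal S$ with finite mean and $F_I\notin\mathcal S$. Such an $F$ is not in $\mathcal S^*$.

**6.** Theorem 4.1 concerns a tail equivalent version of $F$. The example in the introduction shows that its conclusions can fail for $F$ itself, even if $F$ is smooth. The version constructed depends on $r$ and $s$. We have not determined whether a single version serves for all orders when condition (ii) holds for all $r$ and $s$.
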